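# The least entropy of multiplicative systems, with sharp bounds for measures of dependence and applications to time series

Claude

*Autonomous unpublished manuscript*

**Abstract:** Random variables form a multiplicative system of order $\alpha$ if their mixed moments of degree at most $\alpha$ in each variable factorize. De la Peña, Ibragimov and Sharakhmetov showed that such variables are independent if each takes at most $\alpha+1$ values. We determine how much of this conclusion survives without the restriction on the values. For every law $\mu$ with a finite absolute moment of order $\alpha$, the least Kolmogorov–Sinai entropy of a stationary multiplicative system of order $\alpha$ with marginal $\mu$ equals $\int\log K_\alpha\,d\mu$. Here $K_\alpha$ is the upper envelope of the polynomial probability densities of degree at most $\alpha$ with respect to $\mu$. For any prescribed $r$, an ergodic $r$-independent sequence attains the minimum.

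For $n$ finitely valued variables whose atoms are bounded away from zero, we find the largest relative entropy and the largest value of $\log(1+\phi^2)$, where $\phi^2$ is Pearson's coefficient, up to $o(n)$. One consequence of the results is a deterministic ergodic time series with standard normal marginals in which every product of distinct terms has mean zero.

## 1. Introduction

Many arguments about independent random variables (r.v.'s) use only the factorization of their mixed moments. This observation underlies the theory of multiplicative systems, which goes back to Alexits [3]. R.v.'s $X_1,\dots,X_n$ form a *multiplicative system of order* $\alpha\in\mathbf N$, or an $MS(\alpha)$, if the products below are integrable and

$$E\prod_{j=1}^nX_j^{\alpha_j}=\prod_{j=1}^nEX_j^{\alpha_j},\qquad \alpha_1,\dots,\alpha_n\in\{0,1,\dots,\alpha\}.$$

An infinite sequence is an $MS(\alpha)$ if each finite part of it is. The standard examples are lacunary trigonometric systems and, subject to integrability, sequences whose first $\alpha$ conditional moments given the past are constant.

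De la Peña, Ibragimov and Sharakhmetov [7, Theorem 6.1] proved that an $MS(\alpha)$ whose terms take at most $\alpha+1$ values is independent, extending a result of [16] on two-valued r.v.'s. The same paper bounds the error made by treating dependent r.v.'s as independent in terms of two measures of dependence, the relative entropy $\delta$ and Pearson's coefficient $\phi^2$ (see Joe [11]). The structural theorem says that both measures vanish for multiplicative systems with few values. It leaves open how large they can be for other marginals, and whether a multiplicative time series must generate information at all.

We answer these questions exactly at the level of rates. Our main result is that, for every law $\mu$ with a finite absolute moment of order $\alpha$,

$$\min h(X)=\int\log K_\alpha\,d\mu. \tag{1.1}$$

The minimum is over stationary $MS(\alpha)$ with marginal $\mu$, and $h$ is the Kolmogorov–Sinai entropy. When $\mu$ has support $\mathbf R$, the function $K_\alpha$ is the diagonal of the Christoffel–Darboux kernel of degree $\lfloor\alpha/2\rfloor$. When $\mu$ is carried by at most $\alpha+1$ points, the right side of (1.1) is the Shannon entropy of $\mu$, in agreement with [7].

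The lower bound in (1.1) is short and uses familiar devices. We integrate products of nonnegative polynomials, as in the exponential inequalities for bounded multiplicative systems (Azuma [5]). Babai [6] and Gavinsky and Pudlák [9] studied the analogous minimum entropy problem for pairwise and $r$-wise independent r.v.'s, and [9] bounds the atoms of the joint law by a Christoffel-type function. For time series, $r$-independence alone forces no entropy (Flaminio [8]).

The main work is the matching construction. The closest earlier results that we know concern channel resolvability, introduced by Han and Verdú [10]. Suppose that $\alpha=1$ and $\mu$ has finite support. Let a channel send $x$ to the smallest or the largest point of the support, with conditional mean $x$. The inputs form an $MS(1)$ exactly when the outputs are independent. The right side of (1.1) is then the average Rényi divergence of order $\infty$ that appears in the resolvability theorem of Yu and Tan [20, Theorem 2], so in this case the form of the rate is not new.

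That reduction depends on the fact that the nonnegative affine functions on an interval form a simplicial cone. For $\alpha\ge2$, a nonnegative polynomial in several variables need not be a sum of products of nonnegative polynomials in one variable. We avoid this difficulty by grouping the coordinates and thinning the product law one letter of the group alphabet at a time. Each step is then a problem about two-valued variables, and a small reserve of the product law keeps the steps from obstructing one another.

Several ingredients are borrowed. The single step is a random covering argument in the spirit of [10, 20]. The completion of a dominated measure by a remainder is used in work on exact common information [14]. We correct low-dimensional marginals by mixing, as in Alon, Goldreich and Mansour [4], using the expansion of [7, Theorem 2.1]. We reduce sample spaces by Carathéodory's theorem, as in Koller and Megiddo [13].

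Section 2 defines $K_\alpha$. Section 3 gives the bounds for $\delta$ and $\phi^2$ and their sharpness. Section 4 treats stationary time series with general marginals, and Section 5 draws consequences. The proofs are collected in the Appendix.

## 2. Polynomial densities and Christoffel functions

Logarithms are natural, and $H$ denotes Shannon entropy. R.v.'s are called *$r$-independent* if any $r$ of them are independent.

Let $\mu$ be a law on $\mathbf R$ with support $S$ and $\int|x|^\alpha d\mu<\infty$. Let $\mathcal Q$ be the set of polynomials $q$ of degree at most $\alpha$, regarded as functions on $S$, such that $q\ge0$ on $S$ and $\int q\,d\mu=1$.

**Definition 2.1.** Put

$$K_\alpha(x)=\max_{q\in\mathcal Q}q(x),\quad x\in S,\qquad\qquad \Lambda_\alpha(\mu)=\int\log K_\alpha\,d\mu .$$

The set $\mathcal Q$ is a closed subset of the $L^1(\mu)$ unit sphere of a finite-dimensional space, so it is compact. Hence $K_\alpha$ is continuous, $1\le K_\alpha(x)\le C(1+|x|^\alpha)$, and $0\le\Lambda_\alpha(\mu)<\infty$.

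**Remark 2.1.** Suppose that $S$ is finite, and let $\mathcal M_\alpha(\mu)$ be the set of laws on $S$ with the same first $\alpha$ moments as $\mu$. Linear programming duality gives

$$1/K_\alpha(x)=\max\{\nu(x):\nu\in\mathcal M_\alpha(\mu)\}. \tag{2.1}$$

**Remark 2.2.** Suppose that $S=\mathbf R$, and let $p_0,p_1,\dots$ be the orthonormal polynomials of $\mu$. Nonnegative polynomials on $\mathbf R$ are sums of squares, so the Cauchy–Schwarz inequality gives

$$K_\alpha(x)=\sum_{j=0}^{\lfloor\alpha/2\rfloor}p_j(x)^2 . \tag{2.2}$$

**Remark 2.3.** Suppose that $\mu$ is nondegenerate with mean $m$, and put $a=\inf S$, $b=\sup S$. Then

$$K_1(x)=\max\Big\{\frac{x-a}{m-a},\ \frac{b-x}{b-m}\Big\},$$

where a ratio with an infinite endpoint is read as $1$.

## 3. Sharp bounds for measures of dependence

Let $X_1,\dots,X_n$ have finitely supported laws $\mu_1,\dots,\mu_n$ and joint law $P$. Write $\pi=\mu_1\otimes\cdots\otimes\mu_n$. The relative entropy and Pearson's coefficient are

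$$\delta_{X_1,\dots,X_n}=\sum_xP(x)\log\frac{P(x)}{\pi(x)},\qquad \phi^2_{X_1,\dots,X_n}=\sum_x\frac{P(x)^2}{\pi(x)}-1 .$$

For a law $\mu$ with finite support $S$, put

$$\Delta_\alpha(\mu)=H(\mu)-\Lambda_\alpha(\mu),\qquad \Gamma_\alpha(\mu)=\log\max_{\nu\in\mathcal M_\alpha(\mu)}\sum_{x\in S}\frac{\nu(x)}{K_\alpha(x)\mu(x)} .$$

**Theorem 3.1.** *Every $MS(\alpha)$ with finitely supported marginals $\mu_1,\dots,\mu_n$ satisfies*

$$\delta_{X_1,\dots,X_n}\le\sum_{i=1}^n\Delta_\alpha(\mu_i),\qquad \log\big(1+\phi^2_{X_1,\dots,X_n}\big)\le\sum_{i=1}^n\Gamma_\alpha(\mu_i). \tag{3.1}$$

**Remark 3.1.** If $S$ has at most $\alpha+1$ points, then $\mathcal M_\alpha(\mu)=\{\mu\}$, and $\Delta_\alpha(\mu)=\Gamma_\alpha(\mu)=0$ by (2.1). Thus Theorem 3.1 contains [7, Theorem 6.1]. If $S$ has more points, some nonzero signed measure on $S$ annihilates the polynomials of degree at most $\alpha$. Adding a small multiple of it to $\mu$ increases one of the atoms, so both constants are positive.

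The next theorem shows that neither rate can be improved, even if a small fixed proportion of the r.v.'s is always required to be independent.

**Theorem 3.2.** *For all $\tau,\varepsilon\in(0,1)$ there are $c>0$ and $n_0$ with the following property. Let $\alpha\in\mathbf N$ and $n\ge n_0$, and let $\mu_1,\dots,\mu_n$ be finitely supported laws all of whose atoms have mass at least $\tau$. Then, for each inequality in* (3.1), *there is an $\lfloor cn\rfloor$-independent $MS(\alpha)$ with marginals $\mu_1,\dots,\mu_n$ for which the two sides differ by at most $\varepsilon n$.*

## 4. The least entropy of a multiplicative time series

The entropy of a strictly stationary sequence $X=(X_t)_{t\in\mathbf Z}$ is

$$h(X)=\sup_\xi\lim_{n\to\infty}\frac1nH\big(\xi(X_1),\dots,\xi(X_n)\big),$$

where $\xi$ runs over Borel functions with finitely many values. This is the Kolmogorov–Sinai entropy of the shift. The following theorem is the main result of the paper.

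**Theorem 4.1.** *Let $\alpha\in\mathbf N$ and let $\mu$ be a law on $\mathbf R$ with $\int|x|^\alpha d\mu<\infty$.*

(i) *Every stationary $MS(\alpha)$ with marginal $\mu$ satisfies $h(X)\ge\Lambda_\alpha(\mu)$.*

(ii) *For every $r\in\mathbf N$ there is a stationary, ergodic, $r$-independent $MS(\alpha)$ with marginal $\mu$ and $h(X)=\Lambda_\alpha(\mu)$.*

The same number is the entropy threshold for finding such a series inside a given dynamical system.

**Theorem 4.2.** *Let $\alpha$ and $\mu$ be as in Theorem* 4.1. *Let $T$ be an invertible ergodic measure-preserving transformation of a standard probability space. If $h(T)>\Lambda_\alpha(\mu)$, there is a measurable function $f$ with law $\mu$ such that $(f\circ T^t)_{t\in\mathbf Z}$ is an $MS(\alpha)$. If $h(T)<\Lambda_\alpha(\mu)$, there is no such function.*

**Remark 4.1.** By Theorem 4.1, some systems with $h(T)=\Lambda_\alpha(\mu)$ carry such a function. We do not characterize them.

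## 5. Further applications: determinism, contamination and the moment problem

In a sequence of zero entropy, every term is almost surely a function of the preceding ones. A martingale difference with this property vanishes. Multiplicative systems can behave differently.

**Corollary 5.1.** *Let $\mu$ be nondegenerate, with $\int|x|^\alpha d\mu<\infty$. A stationary $MS(\alpha)$ with marginal $\mu$ and zero entropy exists if and only if $\alpha=1$ and the support of $\mu$ is unbounded both above and below. In that case it can be chosen ergodic and $r$-independent, for any given $r$.*

**Remark 5.1.** In particular, there is a deterministic ergodic series with $N(0,1)$ marginals such that $EX_{t_1}\cdots X_{t_k}=0$ for all $k\ge1$ and all $t_1<\dots<t_k$. For the same marginal and $\alpha=2$ or $3$, formula (2.2) shows that the least entropy is $E\log(1+Z^2)\approx0.53$, where $Z\sim N(0,1)$.

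The next result shows that the structural theorem of [7] is unstable under small changes of the marginal. It also shows that, for every $\alpha$, martingale constructions cannot give Theorem 4.1.

**Corollary 5.2.** *Let $\mu_0$ be uniform on $\alpha+1$ real points, and let $\mu_s=(1-s)\mu_0+sN(0,1)$.*

(i) *Every stationary $MS(\alpha)$ with marginal $\mu_0$ has entropy $\log(\alpha+1)$. For every $s\in(0,1]$, some stationary ergodic $MS(\alpha)$ with marginal $\mu_s$ has entropy at most $\log(\lfloor\alpha/2\rfloor+1)$.*

(ii) *Stationary sequences with marginal $\mu_s$ whose first $\alpha$ conditional moments given the past are constant have entropy at least $\log(\alpha+1)-o(1)$, uniformly as $s\to0$.*

Finally, the growth of the least entropy with $\alpha$ detects whether the marginal is determined by its moments.

**Corollary 5.3.** *Let $\mu$ be nonatomic, with support $\mathbf R$ and all moments finite. The least entropy of a stationary $MS(\alpha)$ with marginal $\mu$ stays bounded as $\alpha\to\infty$ if and only if $\mu$ is not determined by its moments.*

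## 6. Appendix: Proofs

We prove Theorems 3.1 and 3.2 in a wider setting, which is needed later for blocks of variables. Let $A_1,\dots,A_n$ be finite sets. Let $V_i$ be a linear space of functions on $A_i$ that contains the constants, and let $\mu_i$ be a law that charges every point of $A_i$. Measures are nonnegative unless called signed. We write $\mathbf e_x$ for the unit mass at $x$, and $\sigma_T$ for the marginal of $\sigma$ on the coordinates in $T$.

For signed measures on a product of some of the $A_i$, write

- $\sigma\sim\sigma'$ if they give the same integral to every product $\prod_i q_i(x_i)$ with $q_i\in V_i$;
- $\sigma\preceq\sigma'$ if $\sigma+\zeta\sim\sigma'$ for some measure $\zeta$.

Both relations are transitive. They are preserved by nonnegative linear combinations, by passing to marginals, and by tensor products of measures. Put

$$\rho_i(x)=\max\{\nu(x):\nu\ge0,\ \nu\sim\mu_i\},\qquad \rho(x)=\prod_i\rho_i(x_i),\qquad \pi=\bigotimes_i\mu_i .$$

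Then $\mu_i\le\rho_i\le1$ and $\rho_i(x)\mathbf e_x\preceq\mu_i$. With $f_i=\rho_i/\mu_i$, put

$$\Delta_i=\int\log f_i\,d\mu_i,\qquad \Gamma_i=\log\max\Big\{\int f_i\,d\nu:\nu\ge0,\ \nu\sim\mu_i\Big\}.$$

The role of multiplicative systems is played by the laws $P\sim\pi$ with marginals $\mu_i$. If $V_i$ consists of the polynomials of degree at most $\alpha$, these are exactly the laws of the $MS(\alpha)$, and (2.1) gives $\Delta_i=\Delta_\alpha(\mu_i)$ and $\Gamma_i=\Gamma_\alpha(\mu_i)$.

We repeatedly use the following bound for a mixture of $m$ laws:

$$H\Big(\sum_{j=1}^ma_jP_j\Big)\le\log m+\sum_{j=1}^ma_jH(P_j). \tag{6.1}$$

*Proof of Theorem 3.1.* By linear programming duality, for any function $g_i\ge0$ on $A_i$,

$$M_i(g_i):=\max\Big\{\int g_i\,d\nu:\nu\ge0,\ \nu\sim\mu_i\Big\}=\min\Big\{\int q\,d\mu_i:q\in V_i,\ q\ge g_i\Big\}.$$

Multiplying the optimal majorants shows that $\int\prod_i g_i\,dP\le\prod_i M_i(g_i)$ for every law $P\sim\pi$. Taking indicators of points gives $P\le\rho$, that is, $P/\pi\le\prod_i f_i$. Hence $\delta\le\sum_i\Delta_i$, and

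$$1+\phi^2=\int\frac P\pi\,dP\le\int\prod_if_i\,dP\le\prod_ie^{\Gamma_i}.\qquad\square$$

The construction begins with a rounding lemma.

**Lemma 6.1.** *Let $N\ge1$, $\beta\in(0,1)$ and $\gamma=\beta^3/(192N)$. Let $|I|\le N$, let $\theta_i\ge0$ for $i\in I$, and put $\theta_J=\prod_{i\in J}\theta_i$. There are r.v.'s $u(J)$, $J\subset I$, with values in $\{0,\gamma,2\gamma,\dots\}$, such that $Eu(J)=(1-\beta)\theta_J$ and, surely,*

$$\sum_{J\subset T}u(J)\le\prod_{i\in T}(1+\theta_i)\quad\text{for all }T\subset I. \tag{6.2}$$

*Proof.* The right side of (6.2) is $t_T=\sum_{J\subset T}\theta_J\ge1$. Let $Z_J$ be independent Poisson r.v.'s with means $(1-\beta/2)\theta_J/\gamma$. Let $G$ be the event that $\gamma\sum_{J\subset T}Z_J\le t_T$ for all $T$. Let $G'$ be the same event with $t_T-\gamma$ in place of $t_T$.

A Poisson r.v. $Z$ with mean $\lambda$ satisfies $\Pr(Z\ge\lambda+y)\le\exp(\lambda s^2-sy)$ for $0\le s\le1$. Apply this to $\sum_{J\subset T}Z_J$ with $y=\beta t_T/(4\gamma)$ and $s=\beta/8$. Since $\gamma\le\beta t_T/4$, a union bound over $T$ gives

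$$1-\Pr(G')\le2^N\exp\Big(-\frac{\beta^2}{64\gamma}\Big)=2^Ne^{-3N/\beta}\le\beta/2 .$$

Size-biasing a Poisson r.v. adds one to it. Therefore

$$E[\gamma Z_J1_G]\ge(1-\beta/2)\theta_J\Pr(G')\ge(1-\beta)\theta_J .$$

Let $u(J)$ be $\gamma Z_J1_G$ multiplied by an independent Bernoulli r.v. that brings the mean down to $(1-\beta)\theta_J$. $\square$

The next lemma is the central step. It writes nearly all of $\pi$ as an average of measures whose atoms are almost as large as the bound $P\le\rho$ permits.

**Lemma 6.2.** *For all $\tau,\varepsilon\in(0,1)$ there are $a>0$ and $n_0$, depending only on $\tau$ and $\varepsilon$, with the following property. If $n\ge n_0$ and all masses of the $\mu_i$ are at least $\tau$, then there are $\eta\in(0,e^{-an}]$ and a random measure $Q$ on $\prod_i A_i$, with finitely many possible values, such that*

(a) $Q\preceq\pi$;

(b) $EQ=(1-\eta)\pi$;

(c) *for every $x$, either $Q(x)=0$ or $Q(x)\ge e^{-\varepsilon n}\rho(x)$.*

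*Proof.* Fix $k\ge2$ with $k^{-1}\log(k/\tau^2)\le\varepsilon/4$. For $n\ge k$, split the coordinates into $N=\lceil n/k\rceil\le2n/k$ groups of size at most $k$. In this proof $i$ indexes groups. Let $\bar\pi_i$ and $\bar\rho_i$ be the factors of $\pi$ and $\rho$ that belong to group $i$.

Each group alphabet has at most $b=\lfloor\tau^{-k}\rfloor$ letters. Padding with zero weights, write

$$(1-1/k)\bar\pi_i=\sum_{j=1}^bp_{ij}\mathbf e_{z_{ij}},\qquad \sigma_{ij}=\frac1k\bar\pi_i+\sum_{l>j}p_{il}\mathbf e_{z_{il}},\qquad s_{ij}=\frac1k\bar\rho_i(z_{ij}).$$

Then $\sigma_{i0}=\bar\pi_i$ and $\sigma_{ib}=\bar\pi_i/k$. Every $\sigma_{ij}$ contains the reserve $\bar\pi_i/k$, so $s_{ij}\mathbf e_{z_{ij}}\preceq\sigma_{ij}$. Put $\beta=\exp(-\varepsilon n/(12b))$, and let $\gamma$ be as in Lemma 6.1.

*One letter.* Fix $j\in\{1,\dots,b\}$ and a set $I$ of groups. Take $u$ from Lemma 6.1 with $\theta_i=p_{ij}/s_{ij}$. We claim that

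$$\sum_{J\subset I}u(J)\bigotimes_{i\in J}s_{ij}\mathbf e_{z_{ij}}\otimes\bigotimes_{i\in I\setminus J}\sigma_{ij}\ \preceq\ \bigotimes_{i\in I}\sigma_{i,j-1}. \tag{6.3}$$

Choose measures $\zeta_i$ with $\sigma_{ij}\sim s_{ij}\mathbf e_{z_{ij}}+\zeta_i$. Then $\sigma_{i,j-1}\sim(1+\theta_i)s_{ij}\mathbf e_{z_{ij}}+\zeta_i$. After substitution, both sides of (6.3) are equivalent to combinations of the measures

$$\bigotimes_{i\in T}s_{ij}\mathbf e_{z_{ij}}\otimes\bigotimes_{i\in I\setminus T}\zeta_i,\qquad T\subset I.$$

The coefficients are the two sides of (6.2), which proves the claim.

*All letters.* Start from $\pi=\bigotimes_i\sigma_{i0}$. At step $j=1,\dots,b$, replace the factor $\bigotimes_{i\in I}\sigma_{i,j-1}$ of each current term by the left side of (6.3). Use an independent family $u$ for each replacement. The result is $\preceq\pi$, and it is the sum, over ordered partitions $(J_1,\dots,J_b,I)$ of the groups into possibly empty sets, of the terms

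$$C(J_1,\dots,J_b)\ \bigotimes_{j=1}^b\bigotimes_{i\in J_j}s_{ij}\mathbf e_{z_{ij}}\otimes\bigotimes_{i\in I}\frac{\bar\pi_i}k . \tag{6.4}$$

Each coefficient is a product of $b$ independent r.v.'s from Lemma 6.1. It is therefore $0$ or at least $\gamma^b$, and its mean is $(1-\beta)^b\prod_j\prod_{i\in J_j}p_{ij}/s_{ij}$. Consequently the terms with a given $I$ have expected sum

$$(1-\beta)^b(1/k)^{|I|}(1-1/k)^{N-|I|}\,\pi .$$

Let $Q$ be the sum of the terms with $|I|\le2N/k$. Then (a) holds, and (b) holds with

$$1-\eta=(1-\beta)^b\Pr\big(\mathrm{Bin}(N,1/k)\le2N/k\big).$$

By Hoeffding's inequality, $0<\eta\le b\beta+e^{-2n/k^3}$, which is exponentially small in $n$.

Finally, $\bar\pi_i\ge\tau^k\bar\rho_i$. So a retained term (6.4) that charges $x$ gives it mass at least $\gamma^bk^{-N}\tau^{2N}\rho(x)$. By the choice of $k$, we have $k^{-N}\tau^{2N}\ge e^{-\varepsilon n/2}$. Also $\gamma^b=e^{-\varepsilon n/4}(192N)^{-b}\ge e^{-\varepsilon n/2}$ for large $n$. This proves (c). $\square$

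**Lemma 6.3.** *Suppose that all masses of the $\mu_i$ are at least $\tau$. Let $1\le r\le n$ and $D=\sum_{j=1}^r\binom nj(2/\tau)^j$. Let $R$ be a law with $R_U\sim\pi_U$ whenever $|U|\le r$. Then there is a law $R'\sim\pi$ such that $(R+DR')_T=(1+D)\pi_T$ whenever $|T|\le r$.*

*Proof.* As in [7, Theorem 2.1], expand

$$\frac R\pi=\sum_Tg_T,\qquad g_T=\sum_{U\subset T}(-1)^{|T|-|U|}\frac{R_U}{\pi_U}.$$

Here $g_\emptyset=1$ and $|g_T|\le(2/\tau)^{|T|}$, and $g_T$ has $\mu_i$-mean zero in each coordinate $i\in T$. For $1\le|T|\le r$,

$$g_T\pi=\sum_{U\subset T}(-1)^{|T|-|U|}R_U\otimes\pi_{U^c}\sim0 .$$

Hence $R'=\big(1-D^{-1}\sum_{1\le|T|\le r}g_T\big)\pi$ is a law with $R'\sim\pi$. Moreover $R+DR'=\big(1+D+\sum_{|T|>r}g_T\big)\pi$, which has the stated marginals. $\square$

*Proof of Theorem 3.2.* Take $Q,\eta,a$ from Lemma 6.2 with $\varepsilon/3$ in place of $\varepsilon$. Let $r=\lfloor cn\rfloor$, and let $D$ be as in Lemma 6.3. For $c\le1/2$ we have $D\le(2/\tau)^{cn}e^{nH(c,1-c)}$. So we can fix $c>0$ such that, for large $n$,

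$$D+4\le\min\{e^{an/2},\,e^{\varepsilon n/6}\}.$$

*Relative entropy.* The $r$-dimensional marginals of $Q$, together with $\int\log(1/\rho)\,dQ$, form a vector with at most $D+1$ entries. By Carathéodory's theorem, some convex combination $\bar Q$ of at most $D+2$ values of $Q$ satisfies

$$\bar Q_T=(1-\eta)\pi_T\quad(|T|\le r),\qquad \int\log\frac1\rho\,d\bar Q=(1-\eta)\int\log\frac1\rho\,d\pi .$$

Since $\bar Q\preceq\pi$, there is a law $R$ with $\bar Q+\eta R\sim\pi$. Passing to marginals gives $R_U\sim\pi_U$ for $|U|\le r$. Take $R'$ from Lemma 6.3 and put

$$P=\frac{\bar Q+\eta R+\eta DR'}{1+\eta D}.$$

Then $P\sim\pi$, and $P_T=\pi_T$ for $|T|\le r$.

The law $P$ is a mixture of $R$, $R'$ and at most $D+2$ normalized values of $Q$. These values have mass at most $1$, so normalizing them does not decrease their atoms. By (6.1) and Lemma 6.2(c),

$$H(P)\le\log(D+4)+\frac{\varepsilon n}3+\int\log\frac1\rho\,d\pi+\eta(1+D)\,n\log\frac1\tau .$$

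For large $n$ this gives

$$H(P)\le\sum_{i=1}^n\int\log\frac1{\rho_i}\,d\mu_i+\varepsilon n. \tag{6.5}$$

Since $\delta=\sum_i H(\mu_i)-H(P)$, we obtain $\delta\ge\sum_i\Delta_i-\varepsilon n$.

*Pearson's coefficient.* Let $\nu_i$ attain the maximum that defines $\Gamma_i$, and put $\nu_i'=e^{-\varepsilon/6}\nu_i+(1-e^{-\varepsilon/6})\mu_i$. Since $\nu_i'\sim\mu_i$, these laws have the same functions $\rho_i$. Their masses are at least $(1-e^{-\varepsilon/6})\tau$. Lemma 6.2, applied to them with $\varepsilon/3$, gives for large $n$ a random $Q'\preceq\pi$ such that

$$E\sum_x\frac{Q'(x)^2}{\pi(x)}\ge e^{-\varepsilon n/3}\,E\int\prod_if_i\,dQ'\ge\frac12\exp\Big(\sum_i\Gamma_i-\frac{\varepsilon n}2\Big).$$

Fix a value of $Q'$ for which the sum is at least its mean, and choose a law $R\ge Q'$ with $R\sim\pi$. With $R'$ from Lemma 6.3, the law $P=(R+DR')/(1+D)$ satisfies $P\sim\pi$ and $P_T=\pi_T$ for $|T|\le r$. Since $P\ge e^{-\varepsilon n/6}Q'$, we get $\log(1+\phi^2)\ge\sum_i\Gamma_i-\varepsilon n$ for large $n$. $\square$

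We now fix $\alpha$ and $\mu$ as in Theorem 4.1, and write $K=K_\alpha$ and $\Lambda=\Lambda_\alpha(\mu)$.

*Proof of Theorem 4.1(i).* Let $q_1=1,q_2,\dots$ be dense in $\mathcal Q$. Fix $l$, and let $\xi(x)$ be the first index $j\le l$ that maximizes $q_j(x)$. Suppose that the event $B=\{\xi(X_1)=j_1,\dots,\xi(X_n)=j_n\}$ has positive probability. By multiplicativity, nonnegativity of the $q_j$ and Jensen's inequality,

$$1=E\prod_{t=1}^nq_{j_t}(X_t)\ge\Pr(B)\exp E\Big[\sum_{t=1}^n\log\max_{j\le l}q_j(X_t)\ \Big|\ B\Big].$$

Take logarithms and average over the events $B$. This gives

$$H\big(\xi(X_1),\dots,\xi(X_n)\big)\ge n\int\log\max_{j\le l}q_j\,d\mu .$$

The integral increases to $\Lambda$ as $l\to\infty$. $\square$

To pass from finite to general marginals, we use the integral representation of moment sets (von Weizsäcker and Winkler [18], Winkler [19]) in the following form.

> Let $P$ be a law on a Polish space, and let finitely many $P$-integrable Borel functions be given. Then there is a random law $\nu$, whose support has a bounded number of points, such that $E\nu=P$ and each given function has the same integral under $\nu$ as under $P$.

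In any dimension, put $w(x)=\prod_t(1+|x_t|^\alpha)$. From now on, $\sim$ means equality of the integrals of all polynomials of degree at most $\alpha$ in each real variable. Call a law on $\mathbf R^d$ *admissible* if it is the law of an $MS(\alpha)$ with all marginals $\mu$ and its support is $S^d$.

**Lemma 6.4.** *Let $P$ be an admissible law on $\mathbf R^d$, and let $r\in\mathbf N$ and $\varepsilon\in(0,1)$. There are $n\ge r$ and a random finitely supported law $\Pi$ on $(S^d)^n$ such that*

(a) *$\Pi\sim\mu^{\otimes dn}$, and $\int w\,d\Pi$ is bounded by a constant;*

(b) *under $E\Pi$, any $r$ of the $n$ blocks are independent with law $P$;*

(c) $EH(\Pi)\le n(d\Lambda+\varepsilon)$.

*Proof.* Let $V$ be the space of polynomials of degree at most $\alpha$ in each variable, regarded as functions on $S^d$, with norm $\sup|q|/w$. For $A\subset S^d$, put

$$\mathcal Q(A)=\Big\{q\in V:q\ge0\text{ on }A,\ \int q\,dP=1\Big\}.$$

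As in Section 2, $\mathcal Q(S^d)$ is compact. Applying the definition of $K$ in one variable at a time shows that $q(x)\le\prod_tK(x_t)$ for $q\in\mathcal Q(S^d)$.

Put $\varepsilon'=\varepsilon/(4\int w\,dP)$. Let $O_1,O_2,\dots$ be a base for the topology of $S^d$ consisting of nonempty bounded sets. We claim that there is an $l$ such that, whenever $A$ meets each of $O_1,\dots,O_l$, every element of $\mathcal Q(A)$ is within $\varepsilon'$ of $\mathcal Q(S^d)$.

Otherwise, for every $l$ there are such a set $A_l$ and some $q_l\in\mathcal Q(A_l)$ at greater distance. Moving $q_l$ towards the constant $1$, we may make the distance exactly $\varepsilon'$. A subsequence then converges to some $q\notin\mathcal Q(S^d)$ with $\int q\,dP=1$. This $q$ is negative somewhere. So there is an $O_i$ on which $q_l<0$ for all large $l$ in the subsequence, contradicting $q_l\ge0$ on $A_l$. The claim follows.

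Apply the representation theorem to $P$, using a basis of $V$, the function $w$ and the indicators of $O_1,\dots,O_l$. We obtain a random law $\nu\sim P$ with at most $b$ atoms, for some constant $b$. Its support $A$ meets each of $O_1,\dots,O_l$, because these sets have positive $P$-measure. Let $\rho_\nu$ be the function $\rho$ associated with $A$, $V|_A$ and $\nu$. By duality, for $x\in A$,

$$1/\rho_\nu(x)=\max_{q\in\mathcal Q(A)}q(x)\le\prod_tK(x_t)+\varepsilon'w(x).$$

Since $K\ge1$, it follows that

$$\log\frac1{\rho_\nu(x)}\le\ell(x):=\sum_t\log K(x_t)+\varepsilon'w(x),\qquad \int\ell\,dP=d\Lambda+\frac\varepsilon4 .$$

Call $\nu$ *good* if each of its atoms has mass at least $\tau$ and lies in $\{w\le1/\tau\}$, and *bad* otherwise. Choose $\tau$ so small that $\Pr(\nu\text{ is bad})\log b\le\varepsilon/4$. Take $c$ and $n_0$ from Theorem 3.2 for $\tau$ and $\varepsilon/4$, and put $n_1=\max(n_0,r/c)$.

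Let $\nu_1,\dots,\nu_n$ be independent copies of $\nu$. If fewer than $n_1$ of them are good, put $\Pi=\bigotimes_i\nu_i$. Otherwise, couple the good ones by a law that is equivalent to their product, has the same $r$-dimensional marginals, and has entropy at most $\sum_{i\text{ good}}\int\ell\,d\nu_i+\varepsilon n/4$. Such a law exists by (6.5). Let $\Pi$ be its product with the bad $\nu_i$.

The permitted weight vectors form a Borel set with nonempty compact sections over the atoms and masses of the $\nu_i$. Hence $\Pi$ can be chosen measurably [12, Theorem 18.18].

Property (a) holds with the constant $\max(1/\tau,\int w\,dP)^n$. Under $\Pi$, any $r$ blocks have as their law the product of the corresponding $\nu_i$. The $\nu_i$ are independent with mean $P$, which gives (b). Finally,

$$EH(\Pi)\le n\int\ell\,dP+\frac{\varepsilon n}4+\big(n\Pr(\nu\text{ is bad})+n_1\big)\log b,$$

which gives (c) for large $n$. $\square$

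For a Borel function $\xi$ with finitely many values, let $H_\xi(P)$ be the entropy of the image of $P$ when $\xi$ is applied to every coordinate.

**Lemma 6.5.** *Let $P,r,\varepsilon$ be as in Lemma* 6.4, *and let $\xi$ be given. There are $M\ge2$ and an admissible law $P'$ on $(\mathbf R^d)^M$ under which any $r$ blocks are independent with law $P$, and such that $H_\xi(P')\le M(d\Lambda+\varepsilon)$.*

*Proof.* Take $\Pi$ from Lemma 6.4 with $\varepsilon/2$. Its image under $\xi$ lies in a finite-dimensional simplex. Partition this simplex into finitely many convex Borel cells, say $m$, on each of which entropy varies by at most $\varepsilon/4$. Let $L$ be the cell that contains the image, and put $P_L=E(\Pi\mid L)$. Then $P_L\sim\mu^{\otimes dn}$, the function $w$ is $P_L$-integrable, and $EH_\xi(P_L)\le EH(\Pi)+\varepsilon/4$.

For $l\ge r$, Carathéodory's theorem gives a random vector $(L_1,\dots,L_l)$ with at most $1+(lm)^r$ values, any $r$ entries of which are independent copies of $L$. Put $M=nl$ and

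$$P''=E\big(P_{L_1}\otimes\cdots\otimes P_{L_l}\big)\sim\mu^{\otimes dM}.$$

Under $P''$, any $r$ of the $l$ groups of blocks are independent with law $E\Pi$. By Lemma 6.4(b), any $r$ blocks are therefore independent with law $P$. By (6.1), for large $l$,

$$H_\xi(P'')\le\log\big(1+(lm)^r\big)+l\big(n(d\Lambda+\varepsilon/2)+\varepsilon/4\big)<M(d\Lambda+\varepsilon).$$

Let $P'$ be a mixture of $P''$ with a small positive amount of $P^{\otimes M}$. This makes the support $S^{dM}$ and preserves the other properties. $\square$

*Proof of Theorem 4.1(ii).* We may assume that $r\ge4$. Let $\xi_1,\xi_2,\dots$ define increasingly fine finite partitions that generate the Borel sets of $\mathbf R$. Put $P_0=\mu$ and $d_0=1$. Obtain the law $P_j$ on $\mathbf R^{d_j}$ from $P_{j-1}$ by Lemma 6.5, with $\xi=\xi_j$ and $\varepsilon=2^{-j}$. Then $d_j\to\infty$ and

$$H_{\xi_j}(P_j)\le d_j(\Lambda+2^{-j}). \tag{6.6}$$

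Let $X^{(i)}$ be a two-sided concatenation of independent vectors with law $P_i$, translated by an independent uniform element of $\{0,\dots,d_i-1\}$. This sequence is stationary. For $j\le i$, cut each vector into consecutive *$j$-blocks* of length $d_j$. Induction on $i$ shows that, given the translation, any $r$ of the $j$-blocks are independent with law $P_j$. In particular, $X^{(i)}$ is $r$-independent with marginal $\mu$. It is also an $MS(\alpha)$, because $P_i$ is admissible.

An interval of length at most $d_j$ meets at most two $j$-blocks, and the translation is uniform modulo $d_j$. So the law of $X^{(i)}$ on such an interval is the same for all $i\ge j$. These laws define a stationary sequence $X$. Each finite-dimensional law of $X$ is one of some $X^{(i)}$. Hence $X$ is an $r$-independent $MS(\alpha)$ with marginal $\mu$.

*Entropy.* Fix $j$ and $n$, and take $i\ge j$ with $d_i\ge n$. In $X^{(i)}$, condition on the translation modulo $d_j$ and cover $\{1,\dots,n\}$ by $j$-blocks. This gives

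$$H\big(\xi_j(X_1),\dots,\xi_j(X_n)\big)\le\log d_j+(n/d_j+2)H_{\xi_j}(P_j).$$

By (6.6), the sequence $(\xi_j(X_t))$ has entropy rate at most $\Lambda+2^{-j}$. These rates increase to $h(X)$, so $h(X)\le\Lambda$. Part (i) gives equality.

*Ergodicity.* Let $F$ be a bounded function of the coordinates $0,\dots,d_j-1$, and let $F_t$ be its translate by $t$. Consider $X^{(i)}$, $i\ge j$, given its translation. The sum of $F_t$ over the times $t$ in a $j$-block depends only on that block and the next, and has mean $d_jEF$. Since $r\ge4$, the sums for two blocks that are neither equal nor adjacent are independent. Therefore

$$E\Big(\sum_{t=1}^nF_t-nEF\Big)^2\le Cn,$$

with $C$ independent of $i$ and $n$. The same bound thus holds for $X$. The ergodic averages of a dense set of functions in $L^2$ converge to constants, so $X$ is ergodic. $\square$

*Proof of Theorem 4.2.* Entropy does not increase on passing to a factor, so the second assertion follows from Theorem 4.1(i).

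Suppose that $\Lambda+\varepsilon<h(T)$, where $\varepsilon\in(0,1)$. Take $n$ and $\Pi$ from Lemma 6.4 with $d=r=1$ and $P=\mu$. Let $Y,Y',U$ be independent i.i.d. sequences, the first two Bernoulli with parameter $p\in(0,1)$ and the third uniform on $[0,1]$. The law of $Y'$ is nonatomic. Hence there is a Borel map $\Psi$ such that $\Pi_t=\Psi((Y'_{t+s})_{s\in\mathbf Z})$ has the law of $\Pi$.

Starting at each time at which $Y=1$, lay down consecutive intervals of length $n$ as long as they end before the next such time. A given site is left uncovered with probability at most $np$. Fill an interval that begins at $t$ with a sample from $\Pi_t$. Fill an uncovered site $t$ with a sample from the first marginal of $\Pi_t$. In both cases draw the sample by means of $U_t$. Call the resulting stationary sequence $X$.

The sequences $Y$ and $Y'$ are independent and $E\Pi$ has marginals $\mu$, so $X_0$ has law $\mu$. Given $(Y,Y')$, the samples are independent, so Lemma 6.4(a) shows that $X$ is an $MS(\alpha)$. By the Abramov–Rokhlin formula [1], $h(X)$ is at most $h(Y,Y')$ plus the conditional entropy rate of $X$ given $(Y,Y')$. Thus

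$$h(X)\le2H(p,1-p)+(1/n+np)\,EH(\Pi),$$

which is less than $h(T)$ for small $p$.

The sequence $X$ is a factor of an i.i.d. sequence. By Ornstein's theorem [15], it is isomorphic to a Bernoulli shift, possibly a trivial one. By Sinai's theorem [17], every Bernoulli shift of entropy less than $h(T)$ is a factor of $T$. Let $f$ be the pullback of $X_0$ under the factor map. $\square$

*Proof of Corollary 5.1.* A nonconstant $q\in\mathcal Q$ exceeds $1$ on a set of positive measure. So $\Lambda=0$ if and only if $\mathcal Q=\{1\}$. If $\alpha\ge2$, a multiple of $(x-x_0)^2$ with $x_0\in S$ is a nonconstant element of $\mathcal Q$. If $\alpha=1$, such an element exists exactly when $S$ is bounded on at least one side. Now apply Theorem 4.1. $\square$

*Proof of Corollary 5.2.* The case $s=0$ follows from Remark 3.1. For $s>0$ the support is $\mathbf R$. By (2.2) and Jensen's inequality,

$$\Lambda_\alpha(\mu_s)\le\log\int K_\alpha\,d\mu_s=\log(\lfloor\alpha/2\rfloor+1).$$

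Together with Theorem 4.1, this proves (i).

For (ii), let $A$ be the support of $\mu_0$, and let $\nu$ be the conditional law of $X_0$ given the past. For $a\in A$, let $L_a$ be the polynomial of degree $\alpha$ that equals $1$ at $a$ and $0$ on the rest of $A$. The conditional moments are constant, so

$$\nu(\{a\})=\int L_a\,d\mu_s-\int_{\mathbf R\setminus A}L_a\,d\nu .$$

Since $E\nu=\mu_s$, we get $E|\nu(\{a\})-1/(\alpha+1)|\le Cs$, where $C$ depends only on $A$. Let $\xi$ separate the points of $A$ and take one further value off $A$. Then

$$h(X)\ge H\big(\xi(X_0)\mid X_{-1},X_{-2},\dots\big)=EH_\xi(\nu),$$

and the right side tends to $\log(\alpha+1)$ uniformly as $s\to0$. $\square$

*Proof of Corollary 5.3.* By (2.2) and monotone convergence, $\Lambda_\alpha(\mu)$ increases to $\int\log\sum_{j\ge0}p_j^2\,d\mu$. We use two classical facts [2, Chapter 2]. If $\mu$ is determinate, then $\sum_jp_j(x)^2=1/\mu(\{x\})$, which is infinite for every $x$ because $\mu$ is nonatomic. If $\mu$ is indeterminate, M. Riesz's estimate gives $\sum_jp_j(x)^2\le Ce^{|x|}$, so the integral is finite. Theorem 4.1 completes the proof. $\square$

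## References

[1] Abramov, L. M. and Rokhlin, V. A. (1962). The entropy of a skew product of measure-preserving transformations. *Vestnik Leningrad. Univ.* **17**(7), 5–13.

[2] Akhiezer, N. I. (1965). *The Classical Moment Problem and Some Related Questions in Analysis*. Oliver & Boyd, Edinburgh.

[3] Alexits, G. (1961). *Convergence Problems of Orthogonal Series*. Pergamon, New York.

[4] Alon, N., Goldreich, O. and Mansour, Y. (2003). Almost $k$-wise independence versus $k$-wise independence. *Inform. Process. Lett.* **88**, 107–110.

[5] Azuma, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Math. J.* **19**, 357–367.

[6] Babai, L. (2013). Entropy versus pairwise independence. Preprint, University of Chicago.

[7] de la Peña, V. H., Ibragimov, R. and Sharakhmetov, S. (2006). Characterizations of joint distributions, copulas, information, dependence and decoupling, with applications to time series. *IMS Lecture Notes Monogr. Ser.* **49**, 183–209.

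[8] Flaminio, L. (1993). Mixing $k$-fold independent processes of zero entropy. *Proc. Amer. Math. Soc.* **118**, 1263–1269.

[9] Gavinsky, D. and Pudlák, P. (2016). On the joint entropy of $d$-wise-independent variables. *Comment. Math. Univ. Carolin.* **57**, 333–343. arXiv:1503.08154.

[10] Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory* **39**, 752–772.

[11] Joe, H. (1989). Relative entropy measures of multivariate dependence. *J. Amer. Statist. Assoc.* **84**, 157–164.

[12] Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer, New York.

[13] Koller, D. and Megiddo, N. (1994). Constructing small sample spaces satisfying given constraints. *SIAM J. Discrete Math.* **7**, 260–274.

[14] Kumar, G. R., Li, C. T. and El Gamal, A. (2014). Exact common information. *Proc. IEEE Int. Symp. Inform. Theory*, 161–165.

[15] Ornstein, D. S. (1974). *Ergodic Theory, Randomness, and Dynamical Systems*. Yale University Press, New Haven.

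[16] Sharakhmetov, S. and Ibragimov, R. (2002). A characterization of joint distribution of two-valued random variables and its applications. *J. Multivariate Anal.* **83**, 389–408.

[17] Sinai, Ya. G. (1964). On a weak isomorphism of transformations with invariant measure. *Mat. Sb.* **63**, 23–42.

[18] von Weizsäcker, H. and Winkler, G. (1979). Integral representation in the set of solutions of a generalized moment problem. *Math. Ann.* **246**, 23–32.

[19] Winkler, G. (1988). Extreme points of moment sets. *Math. Oper. Res.* **13**, 581–587.

[20] Yu, L. and Tan, V. Y. F. (2019). Rényi resolvability and its applications to the wiretap channel. *IEEE Trans. Inform. Theory* **65**, 1862–1897. arXiv:1707.00810.
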